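# Distribution-Free Error Bounds for GANs with Linear and Nonlinear Objective Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for generative adversarial networks (GANs) with Lipschitz discriminators usually depend on the dimension and the tails of the data, which the user neither knows nor controls. We show that both can be removed. For any family of generators on a Hilbert space and any data distribution, the generalization error of the Wasserstein GAN is at most a polylogarithmic factor times the largest Rademacher complexity of the Lipschitz class under a single generator. The size of the family does not enter, and a matching lower bound holds for every family. We prove corresponding concentration inequalities for forward and reverse $(f,\Gamma)$-GANs with unbounded discriminators. For Lipschitz generators we obtain the minimax rates up to logarithms. They are determined by the latent dimension, the tails of the noise source, the growth of $f^*$, and the order of the arguments of the divergence.

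## 1 Introduction

A GAN (Goodfellow et al., 2014) selects a generator from a family $\{P_\theta\}_{\theta\in\Theta}$ by minimizing a divergence from the empirical measure $Q_n$ of $n$ independent samples of the data distribution $Q$. Many of the divergences in use are $(f,\Gamma)$-divergences (Birrell et al., 2022),
$$
D_f^\Gamma(Q\|P)=\sup_{h\in\Gamma}\{E_Q[h]-\Lambda_f^P[h]\},\qquad \Lambda_f^P[h]=\inf_{a\in\mathbb R}\{E_P[f^*(h+a)]-a\},
$$
where $f^*$ is the Legendre transform of $f$. In this paper the data lie in a separable Hilbert space $(\mathcal X,|\cdot|)$, for instance $\mathbb R^d$, and
$$
\Gamma=\{h:\mathcal X\to\mathbb R\ :\ h\text{ is 1-Lipschitz},\ h(0)=0\}.
$$
The condition $h(0)=0$ is harmless because the objective is invariant under constant shifts. The linear choice $f^*(z)=z$ gives the Wasserstein metric $W_1$ and the Wasserstein GAN, or WGAN (Arjovsky et al., 2017). For nonlinear $f^*$, the *forward* GAN minimizes $D_f^\Gamma(Q_n\|P_\theta)$ and the *reverse* GAN minimizes $D_f^\Gamma(P_\theta\|Q_n)$.

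Birrell (2025) proved concentration inequalities for $(f,\Gamma)$-GANs with uniformly bounded discriminators. Their main term is the Rademacher complexity of the discriminators under $Q$. For our $\Gamma$ we write
$$
\mathcal R_N(P)=\mathbb E\sup_{h\in\Gamma}\frac1N\sum_{i=1}^N\sigma_ih(X_i),
$$
with independent $X_i\sim P$ and independent uniform signs $\sigma_i$. A main motivation for nonlinear objectives is their performance on heavy-tailed data. In that setting, however, Lipschitz discriminators are unbounded, and $\mathcal R_n(Q)$ can be infinite. It can also decay arbitrarily slowly, because of either tails or dimension. This raises the question of whether a GAN has any guarantee when nothing is assumed about the data. We show that it does, because the Rademacher complexity may be evaluated under the generators instead.

### 1.1 Summary of Results

The forward divergence can be infinite when $Q$ has no mean. As in the theory of spatial medians (Kemperman, 1987), we subtract a term that does not depend on $\theta$. The loss is
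$$
\mathcal L(Q,\theta)=\begin{cases}\sup_{h\in\Gamma}\{E_Q[h-|\cdot|]-\Lambda_f^{P_\theta}[h]\}&\text{(WGAN and forward GAN)},\\ D_f^\Gamma(P_\theta\|Q)&\text{(reverse GAN)}.\end{cases}
$$
The first line equals $D_f^\Gamma(Q\|P_\theta)-E_Q|x|$ whenever $Q$ has a mean. This is always true of $Q_n$, so the training problem is unchanged. The generalization error is
$$
\Delta_n=\sup_{\theta\in\Theta}|\mathcal L(Q_n,\theta)-\mathcal L(Q,\theta)|.
$$
Throughout, $n\ge2$, $\ell=\log(en)$, and $c,C>0$ are universal constants unless stated otherwise.

For WGAN and every generator family with bounded first moments, Theorem 3.4 gives
$$
\frac15\sup_\theta\mathcal R_n(P_\theta)\ \le\ \sup_Q\mathbb E[\Delta_n]\ \le\ C\ell^6\sup_\theta\mathcal R_n(P_\theta),\tag{1}
$$
where $Q$ ranges over all probability measures. Up to constants, $\mathcal R_n(P)$ equals $\mathbb E W_1(P_n,P)+n^{-1/2}E_P|x|$. Thus WGAN generalizes on arbitrary data as fast as its own generators are approximated by their samples. The supremum over $\theta$ in the bounds is outside the expectation, so there is no cost for searching over $\Theta$, however large it is.

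Theorem 3.3 gives concentration inequalities of the same kind for nonlinear objectives. In the forward direction, the generators are reweighted by the derivative of $f^*$. In the reverse direction, their outer parts are assigned smaller sample sizes, and $Q$ enters only through a median of $|x|$.

Table 1 shows the resulting rates for Lipschitz generators. With Gaussian noise, all of these GANs have error at most $n^{-1/k}$, up to logarithms, for every $Q$.

| Method | Minimax excess loss, up to logarithms |
|---|---|
| WGAN | $n^{-1/k}+n^{-(p-1)/p}$ |
| Reverse $\alpha$-divergence | $n^{-1/k}+n^{-(p-1)/(p+\kappa)}$ |
| Forward $\alpha$-divergence, $p>1+\kappa$ | $n^{-1/k}+n^{-(p-1-\kappa)/(p-\kappa)}$ |
| Reverse KL | $(\log n)^{1-p}$ (up to constants) |
| Forward $\alpha$-divergence with $p\le1+\kappa$, or forward KL | does not tend to zero |

*Table 1. Rates from Theorem 3.7 for a noise source on $\mathbb R^k$, $k\ge3$, with tail index $p>1$. Here $\alpha>1$ and $\kappa=1/(\alpha-1)$. Each method is scored in its own loss.*

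### 1.2 Comparison with Earlier Generalization Bounds

1. The bounds of Huang et al. (2022), Chakraborty and Bartlett (2024), and Birrell (2025) depend on the dimension or the Rademacher complexity associated with $Q$. Schreuder et al. (2021) and Kunkel and Trabs (2024) obtain rates in the latent dimension, either for data close to a Lipschitz image of the noise or with a constant multiple of the approximation error. For WGAN, a multiple of 3 follows from the triangle inequality. Such a bound does not show that the excess loss tends to zero under misspecification. Our bounds have leading constant one and allow arbitrary generators.

2. Hundrieser, Staudt and Munk (2024) showed that an empirical transport cost converges at the rate of the simpler of the two measures. Staudt and Hundrieser (2024) extended this to unbounded spaces, assuming moments of both measures. These results are the closest precedent for (1), and we use their idea of determining a potential from its values on the simpler support. They treat a fixed pair of measures under entropy assumptions. Here the support changes with $\theta$ and is chosen after the data are seen.

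3. Chen et al. (2024) proved that the reverse $\alpha$-divergence loss is finite for every $Q$ when the generator has a mean. Their finite-sample bounds treat a fixed pair on $\mathbb R^d$ and require moments of both measures. Ours require no moment of $Q$ and do not depend on $d$.

4. Dimension-free bounds for a fixed number of cluster centers are due to Fefferman et al. (2016) and Bucarelli et al. (2023). Boedihardjo (2025) characterized $\mathbb EW_1(P_n,P)$ up to logarithms through quantization errors. Lemma 2.2 below extracts different geometric information from essentially the same quantity.

## 2 Properties of $\Lambda_f^P$ and of Lipschitz Discriminators

This section develops the uniform law of large numbers (ULLN) on which the error bounds rest. The lemmas are proved in Appendix B.

Outside the linear case, we assume that $f:[0,\infty)\to[0,\infty)$ is continuous and convex, with $f(1)=0$ and $f(v)/v\to\infty$. Nonnegativity is a normalization, since adding a multiple of $v-1$ does not change $\Lambda_f^P$. We write $f'$ and $w$ for the right derivatives of $f$ and $f^*$. For KL, $w(z)=e^z$. For the $\alpha$-divergence, $w(z)=(1+z/\kappa)_+^\kappa$.

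Although $\Gamma$ is unbounded, a single quantile controls the shift in $\Lambda_f^\mu$.

**Lemma 2.1.** *Suppose $\mu(|x|\le r)\ge1/4$ and let $A=r+f'(4)$. Then $\Lambda_f^\mu[h]=\inf_{a\le A}\{E_\mu[f^*(h+a)]-a\}$ for every $h\in\Gamma$.*

Call a finite set $S\ni0$ *$R$-thin* if, for every $r>0$, each subset of $S$ with pairwise distances greater than $r$ has at most $1+(R/r)^2$ points. Such a set lies in the ball of radius $R$ about the origin. The next lemma shows that a sample with small Rademacher complexity is exhausted by thin sets.

**Lemma 2.2.** *Let $N\le n$ and $\rho>0$, and suppose $x_1,\dots,x_N$ satisfy $\mathbb E_\sigma\sup_{h\in\Gamma}\frac1N\sum_i\sigma_ih(x_i)\le\rho$. There is an increasing family of sets $(S_\tau)_{\tau\ge\rho}$ such that:*

1. *$S_\tau$ contains every $x_i$ when $\tau\ge N\rho$;*
2. *$S_\tau$ is $5\sqrt{N\rho\tau}$-thin;*
3. *$\frac1N\#\{i:x_i\notin S_\tau\}\le C\ell^{3/2}\rho/\tau$.*

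For $h\in\Gamma$, a finite set $S\ni0$, and $b\in[-\infty,\infty)$, define
$$
h_S(y)=\max_{x\in S}\{h(x)-|x-y|\},\qquad h_0(y)=-|y|,\qquad h^{[b]}=h\vee b-h_0\vee b .
$$
Then $h_S\in\Gamma$, $h_0\le h_S\le h$, $h_S=h$ on $S$, and $h^{[b]}\ge0$. Let $\mathcal Q_R$ consist of all functions $h_S^{[b]}-h_{S'}^{[b]}$, where $h\in\Gamma$, $b$ is arbitrary, and $S'\subset S$ are $R$-thin. These functions take values in $[0,2R]$. All nets below are in the supremum norm.

**Lemma 2.3.** *On any set of at most $2n$ points, and for $0<\epsilon\le2R$, the class $\mathcal Q_R$ has an $\epsilon$-net of size at most $\exp(C\ell^4R^2/\epsilon^2)$.*

The next lemma combines a margin argument on a double sample (Bartlett, 1998) with an offset (Liang et al., 2015). From here on, $(\mu,\mu')$ denotes either $(Q,Q_n)$ or $(Q_n,Q)$.

**Lemma 2.4.** *Let $\mathcal Q$ be a class of 2-Lipschitz functions $\mathcal X\to[0,R]$, and let $H\ge1$. Suppose that on every set of at most $2n$ points, and for every $0<\epsilon\le R$, it has an $\epsilon$-net of size at most $\exp(HR^2/\epsilon^2)$. For $0<s<R$ and $t>0$, with probability at least $1-e^{-t}$,*
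$$
\sup_{q\in\mathcal Q}\{E_{\mu'}[(q-s)_+]-E_\mu[q]\}\le \frac{CR^2\log^2(eR/s)}{ns}(H+t).
$$

The ordinary ULLN over $\Gamma$ has no rate that holds for all $Q$. Our replacement allows each discriminator to be lowered before it is moved from one measure to the other. The amount by which it is lowered is measured under the generator.

**Theorem 2.5 (ULLN with lowered discriminators).** *Fix $Q$, an integer $1\le N\le n$, $\rho\ge0$ and $t\ge1$, and put $T=\ell^2+\sqrt t$. With probability at least $1-e^{-t}$, the following holds. For every $P$ with $\mathcal R_N(P)\le\rho$ and every $h\in\Gamma$, there is $\tilde h\in\Gamma$ with $\tilde h\le h$ such that, for all $b$ and both choices of $(\mu,\mu')$,*
$$
E_P[h-\tilde h]\le C\ell^3T\rho,\qquad E_{\mu'}[\tilde h^{[b]}]\le E_\mu[h^{[b]}]+C\ell^3T\rho\,\frac Nn.\tag{2}
$$

*Proof.* If $\rho=0$, then $P=\delta_0$ and $\tilde h=h_0$ works. Otherwise let $\bar\rho=3\rho$ and $J=\lceil\log_2N\rceil+1$. For $1\le j\le J$, set
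$$
\tau_j=2^j\bar\rho,\qquad R_j=5\sqrt{N\bar\rho\tau_j},\qquad s_j=T\tau_j .
$$
Then $R_j^2/s_j=25N\bar\rho/T$ and $R_j/s_j\le5\sqrt N$. By Lemmas 2.3 and 2.4 and a union bound, with probability at least $1-e^{-t}$,
$$
\sup_{q\in\mathcal Q_{R_j}}\{E_{\mu'}[(q-s_j)_+]-E_\mu[q]\}\le \frac{C\ell^2N\rho}{nT}(\ell^4+t)\le C\ell^2T\rho\frac Nn\tag{3}
$$
for all $j$ and both choices of $(\mu,\mu')$. When $s_j\ge2R_j$, the bound is trivial. This event does not involve $P$.

Now fix $P$ and $h$. By (A2) in Appendix A, there are points $x_1,\dots,x_N$ that satisfy the hypothesis of Lemma 2.2 with $\bar\rho$ and whose empirical measure $P_N$ has $W_1(P_N,P)\le\bar\rho$. Let $S_0=\{0\}$, $S_j=S_{\tau_j}$, $h_j=h_{S_j}$, and $\bar s_j=\sum_{1\le i\le j}s_i$. Define
$$
\tilde h=\max_{0\le j\le J}(h_j-\bar s_j).
$$
Then $\tilde h\in\Gamma$, $\tilde h\le h$, and $h-\tilde h\le\bar s_j$ on $S_j$. Since $S_J$ contains every $x_i$, Lemma 2.2 gives
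$$
E_P[h-\tilde h]\le2\bar\rho+\sum_{j=1}^Js_jP_N(S_{j-1}^c)\le C\ell^{5/2}T\rho .
$$

For the second inequality, put $q_j=h_j^{[b]}-h_{j-1}^{[b]}\in\mathcal Q_{R_j}$. Using $u\vee b-v\vee b\le(u-v\vee b)_+$, we get
$$
(h_j-\bar s_j)\vee b-(h_{j-1}-\bar s_{j-1})\vee b\le\big(h_j-s_j-h_{j-1}\vee(b+\bar s_{j-1})\big)_+\le(q_j-s_j)_+ .
$$
At each point, sum these inequalities up to the index that attains the maximum defining $\tilde h$. This yields $\tilde h^{[b]}\le\sum_j(q_j-s_j)_+$. Also $\sum_jq_j=h_J^{[b]}\le h^{[b]}$. Summing (3) over $j$ completes the proof. ∎

## 3 Error Bounds for $(f,\Gamma)$-GANs

### 3.1 Error Decomposition

**Assumption 3.1.** The family $\{P_\theta\}$ satisfies $M:=\sup_\theta E_{P_\theta}|x|<\infty$, and $Q$ is any probability measure on $\mathcal X$. The estimator $\theta_n^*$ satisfies $\mathcal L(Q_n,\theta_n^*)\le\inf_\theta\mathcal L(Q_n,\theta)+\epsilon_{opt}$.

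Passing from $Q$ to $Q_n$ and back bounds the excess loss:
$$
\mathcal L(Q,\theta_n^*)-\inf_\theta\mathcal L(Q,\theta)\le2\Delta_n+\epsilon_{opt}.\tag{4}
$$
When finite, $\Delta_n$ is a Lipschitz function of the sample and hence measurable.

In practice $P_\theta=(\Phi_\theta)_\#P_Z$, and the noise source $P_Z$ is replaced by an empirical measure $P_{Z,m}$. In the forward case this adds at most
$$2\sup_{h,\theta}\big|\Lambda_f^{P_{Z,m}}[h\circ\Phi_\theta]-\Lambda_f^{P_Z}[h\circ\Phi_\theta]\big|$$
to $\epsilon_{opt}$. In the other cases the same holds with expectations in place of $\Lambda_f$. These are the noise-sampling terms of Birrell (2025). They do not involve the data, and we absorb them into $\epsilon_{opt}$.

### 3.2 Concentration Inequalities

Let $P^{>b}$ denote the law of $X1_{\{|X|>b\}}$ for $X\sim P$.

**Definition 3.2.**

1. For WGAN, let $\mathcal K_n=\sup_\theta\mathcal R_n(P_\theta)$.
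2. For the forward GAN, let $A=2M+f'(4)$, $Z_\theta=E_{P_\theta}[w(A+|x|)]$, and $dP_\theta^w=Z_\theta^{-1}w(A+|x|)\,dP_\theta$. Set
$$\mathcal K_n=\sup_\theta Z_\theta\cdot\sup_\theta\mathcal R_n(P^w_\theta).$$
3. For the reverse GAN, choose $r$ with $Q(|x|\le r)\ge1/2$. Let $A=r+f'(4)$ and $b_N=f'(n/(2N))-A$. Set
$$\mathcal K_n=\max_{1\le N\le n}\sup_\theta\mathcal R_N(P_\theta^{>b_N})+\frac{f^*(A)+f(0)}{\sqrt n}.$$

**Theorem 3.3 (Distribution-free concentration).** *Suppose Assumption 3.1 holds and $\mathcal K_n<\infty$. Let $t\ge1$, and in the reverse case let $t\le n/8$. With probability at least $1-3e^{-t}$,*
$$
\Delta_n\le C\ell^4(\ell^2+\sqrt t)\,\mathcal K_n ,
$$
*and consequently*
$$
\mathcal L(Q,\theta_n^*)\le\inf_\theta\mathcal L(Q,\theta)+\epsilon_{opt}+2C\ell^4(\ell^2+\sqrt t)\,\mathcal K_n .
$$

*Proof.* By (4), it suffices to bound $\Delta_n$. Write $T=\ell^2+\sqrt t$.

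*WGAN and the forward GAN.* For WGAN, take $w\equiv1$ and $A=0$. The losses are finite, since
$$-E_{P_\theta}[|x|w(|x|)]\le\mathcal L(\mu,\theta)\le M,$$
and the left side is finite by (A2) and $\mathcal K_n<\infty$. Because $\Gamma=-\Gamma$,
$$
\mathcal L(\mu,\theta)=\sup_{h\in\Gamma}\{-E_\mu[h^{[-\infty]}]-\Lambda_f^{P_\theta}[-h]\}.\tag{5}
$$
Apply Theorem 2.5 with $N=n$ and $\rho=\sup_\theta\mathcal R_n(P_\theta^w)$. Let $\tilde h$ be the function it provides for $P_\theta^w$ and $h$. For $a\le A$, convexity and $-\tilde h(x)\le|x|$ give
$$
f^*(a-\tilde h)-f^*(a-h)\le w(A+|x|)(h-\tilde h).
$$
By Markov's inequality, Lemma 2.1 applies to $P_\theta$ with $r=2M$. Its conclusion is trivial for WGAN. Hence
$$
\Lambda_f^{P_\theta}[-\tilde h]\le\Lambda_f^{P_\theta}[-h]+Z_\theta E_{P^w_\theta}[h-\tilde h].
$$
Use $\tilde h$ as a test function in (5) for $\mu'$, apply (2), and note that $Z_\theta\ge1$. Maximizing over $h$ gives
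$$\mathcal L(\mu',\theta)\ge\mathcal L(\mu,\theta)-C\ell^3T\mathcal K_n$$
for all $\theta$ and both choices of $(\mu,\mu')$.

*The reverse GAN.* By (A1),
$$
f^*(h+a)=f^*(h_0+a)+\int_0^\infty h^{[f'(v)-a]}\,dv.\tag{6}
$$
We treat the first term by (A4). With probability at least $1-2e^{-t}$, the distribution functions of $|x|$ under $Q_n$ and $Q$ differ by at most $\sqrt{t/(2n)}\le1/4$. Lemma 2.1 then applies to both measures, and the losses lie in $[0,M+A+f(0)]$. For $a\le A$, the function $f^*(a-|x|)$ is monotone in $|x|$ with values in $[-f(0),f^*(A)]$. Therefore
$$
\big|E_{Q_n}[f^*(h_0+a)]-E_Q[f^*(h_0+a)]\big|\le\sqrt t\,\mathcal K_n.\tag{7}
$$

For the integral, let $J=\lfloor\log_2n\rfloor$ and partition $(0,\infty)$ into
$$
I_0=[n/2,\infty),\qquad I_j=[n2^{-j-1},n2^{-j})\quad(1\le j<J),\qquad I_J=(0,n2^{-J}).
$$
Put $c_j=b_{2^j}$ for $j<J$ and $c_J=-\infty$. Since $b_{2^J}\le0$, we have $\mathcal R_{2^j}(P_\theta^{>c_j})\le\mathcal K_n$ for every $j\le J$.

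Apply Theorem 2.5 for each $1\le j\le J$, with $N=2^j$, $\rho=\mathcal K_n$, and $t+\log J$ in place of $t$. All these events hold together with probability at least $1-e^{-t}$. Given $\theta$ and $h$, let $g_j$ be the function provided for $P_\theta^{>c_j}$ and $h$. Also let $g_0=h_0$, for which $E_{P_\theta^{>c_0}}[h-g_0]\le2\mathcal R_1(P_\theta^{>c_0})\le2\mathcal K_n$. Define
$$
\tilde h=\min_{0\le j\le J}(g_j\vee c_j).
$$
This function is 1-Lipschitz and satisfies $h_0\le\tilde h\le h$, so it belongs to $\Gamma$. Since $h(x)\le|x|$,
$$h-\tilde h\le\sum_j(h-g_j)1_{\{|x|>c_j\}}.$$
Each $h-g_j$ vanishes at the origin, so
$$
E_{P_\theta}[h-\tilde h]\le\sum_jE_{P_\theta^{>c_j}}[h-g_j]\le C\ell^4T\mathcal K_n.\tag{8}
$$

If $v\in I_j$ and $a\le A$, then $b=f'(v)-a\ge c_j$, and hence $\tilde h^{[b]}\le g_j^{[b]}$. For $j=0$ the right side is zero. For $j\ge1$, the interval $I_j$ has length at most $n2^{-j}$, which cancels the factor $N/n$ in (2). Thus (6) and (7) give
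$$
E_{\mu'}[f^*(\tilde h+a)]\le E_\mu[f^*(h+a)]+C\ell^4T\mathcal K_n\qquad(a\le A).
$$
By Lemma 2.1, $\Lambda_f^{\mu'}[\tilde h]\le\Lambda_f^\mu[h]+C\ell^4T\mathcal K_n$. Combining this with (8) and maximizing over $h$ gives $\mathcal L(\mu',\theta)\ge\mathcal L(\mu,\theta)-C\ell^4T\mathcal K_n$, as required. ∎

In the linear case, the bound is sharp up to logarithms for every generator family.

**Theorem 3.4 (Characterization for WGAN).** *For WGAN under Assumption 3.1, inequality (1) holds. Moreover, $\sup_Q\mathbb E[\Delta_n]\to0$ if and only if $\sup_\theta\mathcal R_n(P_\theta)\to0$.*

*Proof.* The upper bound follows by integrating Theorem 3.3 over $t$.

For the lower bound, fix $P=P_\theta$ and put $m_1=E_P|x|$. Taking $Q=P$ gives $\mathbb E[\Delta_n]\ge\mathbb EW_1(P_n,P)$. Next take $Q=(P+\delta_0)/2$. Then $\mathcal L(Q,\theta)=0$, while testing with $h_0$ gives $\mathcal L(Q_n,\theta)\ge m_1-2E_{Q_n}|x|$. Let $B$ be the number of samples drawn from the component $P$. Conditioning on $B$ and using (A3),
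$$
\mathbb E[\Delta_n]\ge m_1\mathbb E(1-2B/n)_+\ge m_1/\sqrt{8n}.
$$
By (A2), $\mathcal R_n(P)\le(2+\sqrt8)\sup_Q\mathbb E[\Delta_n]$. This proves (1) and the "only if" assertion.

Suppose now that $\mathcal K_N\to0$. By (A2), each $P_\theta$ is within $W_1$-distance $2\mathcal K_N\le2M$ of an $N$-point empirical measure $P'_\theta$. Bounding the contribution of each of the $N$ points separately gives $\mathcal R_n(P_\theta')\le3M\sqrt{N/n}$. Apply (1) to the family $\{P'_\theta\}$ to obtain
$$\sup_Q\mathbb E[\Delta_n]\le4\mathcal K_N+C\ell^6M\sqrt{N/n}.$$
Let $n\to\infty$ and then $N\to\infty$. ∎

**Remark 3.5.** The result fails in general normed spaces and for general subclasses of $\Gamma$.

- In $(\mathbb R^d,\|\cdot\|_\infty)$, the generators $\delta_x$, $x\in\{\pm1\}^d$, have $\mathcal R_n\le n^{-1/2}$. Let $Q$ be uniform on the basis vectors. Choosing $x_i=1$ exactly on the sampled coordinates shows that $\Delta_n\ge1-n/d$.
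- On $\mathbb R$, take only the discriminators $\pm x$ and the generators $\delta_{\pm1}$. Selecting a generator then amounts to finding the sign of the mean of $Q$. No rule does this uniformly over $Q=(1-q)\delta_0+q\delta_{\pm1/q}$, $0<q<1$.

### 3.3 Minimax Rates for Noise Sources with Unbounded Support

**Assumption 3.6.** Let $k\ge3$ and $p>1$. The generators are $P_\theta=(\Phi_\theta)_\#P_Z$, where $\Phi_\theta:\mathbb R^k\to\mathcal X$ is 1-Lipschitz and $|\Phi_\theta(0)|\le1$. The noise satisfies $P_Z(|z|\ge u)\le Bu^{-p}$ for $u\ge1$.

For reverse GANs, fix $r\ge2(1+E_{P_Z}|z|)$ and let $Q$ range over all measures with $Q(|x|\le r)\ge1/2$. For the other methods, $Q$ is unrestricted. In this subsection and in Appendix C, constants may depend on $k,p,B,P_Z,f,r$. They do not depend on $\mathcal X$, $\Theta$, or $Q$.

**Theorem 3.7 (Minimax rates).** *Let $\varphi_n$ be the rate in one of the first four rows of Table 1.*

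1. *Under Assumptions 3.1 and 3.6, the expected excess loss of the corresponding GAN is at most $\epsilon_{opt}+C\ell^7\varphi_n$. For reverse KL, the factor $\ell^7$ can be omitted. If $P_Z$ is Gaussian, the bound $\epsilon_{opt}+C\ell^6n^{-1/k}$ holds for every method in the table.*
2. *Suppose also that $\dim\mathcal X\ge k$, that $P_Z$ has a density bounded away from $0$ and $\infty$ on the unit ball, and that $P_Z(|z|\ge u)\ge u^{-p}/B$ for $u\ge1$. There is a family satisfying Assumption 3.6, independent of $n$, on which every rule for selecting $\theta$ has worst-case expected excess loss at least $c\varphi_n$ for all large $n$. In the last row of the table, this holds with $\varphi_n=1$.*

*Proof.* Part 2 is proved in Appendix C.

For part 1, each of $P_\theta$, $P_\theta^w$ and $P_\theta^{>b}$ consists of an atom at the origin, possibly of mass zero, plus $(\Phi_\theta)_\#\pi$ for a subprobability measure $\pi$. Put $\pi_0=\pi(|z|\le1)$ and $\pi_j=\pi(2^{j-1}<|z|\le2^j)$. Split the Rademacher sum over these shells and apply (A5) to each. Jensen's inequality bounds the Rademacher complexity of the measure by
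$$
\mathcal R_N\le C\sum_{j\ge0}2^j\min\{\pi_j,\ \pi_j^{1-1/k}N^{-1/k}\}.\tag{9}
$$

For WGAN, $\pi_j\le C2^{-jp}$. For the forward $\alpha$-GAN, $\pi_j\le C2^{-j(p-\kappa)}$ and $1\le Z_\theta\le C$. For reverse GANs, $\pi_j\le C2^{-jp}$, and $\pi_j=0$ unless $b_N<1+2^j$. By (A1), that condition implies
$$
N^{-1}\le2w(A+1+2^j)/n.\tag{10}
$$
In the first three rows we therefore have
$$
\mathcal K_n\le C\sum_{j\ge0}2^{-j\beta}\min\{1,(2^{j\lambda}/n)^{1/k}\},
$$
with $(\beta,\lambda)$ equal to $(p-1,p)$, $(p-1,p+\kappa)$ and $(p-1-\kappa,p-\kappa)$, respectively. Let $\gamma=\min\{1/k,\beta/\lambda\}$. Each of the $O(\ell)$ terms with $2^{j\lambda}\le n$ is at most $n^{-\gamma}$. The remaining terms sum to $O(n^{-\beta/\lambda})$. Hence $\mathcal K_n\le C\ell\varphi_n$.

Now integrate Theorem 3.3. In the reverse case the excess loss never exceeds $\sup_{\theta,\theta'}W_1(P_\theta,P_{\theta'})\le2M$, so the restriction $t\le n/8$ adds only $O(e^{-n/8})$.

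For reverse KL, compose each $\Phi_\theta$ with the projection onto the ball of radius $\frac12\log n$. This moves $P_\theta$ by at most $C\ell^{1-p}$ in $W_1$, and so changes every loss by at most that amount. For the projected family, only $N\ge c\sqrt n$ contribute to $\mathcal K_n$. By (9), $\mathcal K_n$ is then bounded by a negative power of $n$, and the claim follows.

For Gaussian noise the shell masses are at most $Ce^{-c4^j}$, while $w(A+1+2^j)\le Ce^{2^j}$. Thus (9) and (10) give $\mathcal K_n\le Cn^{-1/k}$ in every case. ∎

## 4 Conclusion

A GAN with Lipschitz discriminators can be given an error bound without any assumption on the dimension or the moments of the data. For WGAN, the worst-case generalization error of every generator family is determined, up to logarithms, by its most complex member. Nonlinear objectives admit similar bounds, but are more sensitive to the tails of the generators. In the heavy-tailed regime of Table 1, the reverse $\alpha$-divergence has a better rate than the forward one, and KL has no polynomial rate in either direction.

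We have not optimized the logarithmic factors. The results use the full Lipschitz class, so the error from a restricted neural discriminator must be included in $\epsilon_{opt}$. They also require $f^*$ to be finite, which excludes the Jensen–Shannon divergence.

## A Standard Facts on $f^*$ and Rademacher Complexity

**(A1)** Since $zv-f(v)=-f(0)+\int_0^v(z-f'(u))\,du$, maximizing over $v\ge0$ gives
$$
f^*(z)=-f(0)+\int_0^\infty(z-f'(v))_+\,dv,\qquad w(z)=\mathrm{Leb}\{v>0:f'(v)\le z\}.
$$
In particular, $w(0)\ge1$ and $w(f'(4))\ge4$. Also $f^*(0)=0$ and $f^*(z)\ge z$.

**(A2)** Jensen's inequality and $|h(x)|\le|x|$ give $N^{-1}E_P|x|\le\mathcal R_N(P)\le E_P|x|$. Symmetrization and its converse (Wainwright, 2019, Proposition 4.11) give
$$
\mathbb EW_1(P_N,P)\le2\mathcal R_N(P),\qquad\mathcal R_N(P)\le2\mathbb EW_1(P_N,P)+N^{-1/2}E_P|x| .
$$

**(A3)** In any normed space, $(\mathbb E\|\sum_i\sigma_iv_i\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_i\sigma_iv_i\|$ (Latała and Oleszkiewicz, 1994).

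**(A4)** An empirical distribution function on $\mathbb R$ is uniformly within $\sqrt{t/(2n)}$ of the true one with probability at least $1-2e^{-t}$ (Massart, 1990).

**(A5)** Let $k\ge3$, and let $z_1,\dots,z_m$ lie in a ball of radius $R$ in $\mathbb R^k$. Then $\mathbb E_\sigma\sup_\phi\sum_i\sigma_i\phi(z_i)\le C_kRm^{1-1/k}$, where $\phi$ ranges over the 1-Lipschitz functions bounded by $2R$ on the ball. This follows from Dudley's integral and the Kolmogorov–Tikhomirov entropy bound (see von Luxburg and Bousquet, 2004).

**(A6)** If finitely many 1-Lipschitz functions vanish outside pairwise disjoint open balls, every signed sum of them is 1-Lipschitz. This is checked along line segments.

## B Proofs of the Lemmas

*Proof of Lemma 2.1.* For $a>A$, convexity gives $f^*(h+a)\ge f^*(h+A)+(a-A)w(h+A)$. By (A1), $E_\mu[w(h+A)]\ge w(A-r)/4\ge1$. Hence the objective at $a$ is at least its value at $A$. ∎

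*Proof of Lemma 2.2.* Let $n_i(r)=\#\{j:|x_j-x_i|\le r\}$. Let $S_\tau$ consist of the origin and all $x_i$ such that
$$
n_i(r)\ge(r/\tau)^2\quad\text{for all }0<r\le|x_i|.
$$
These sets increase with $\tau$. Jensen's inequality gives $|x_i|\le N\rho$. Since $n_i\ge1$, part 1 follows.

For part 2, take $K$ points of $S_\tau$ with pairwise distances greater than $r$. At least $K-1$ of them have norm greater than $r/2$. For each such point $x_j$, let $\phi_j=(r/2-|\cdot-x_j|)_+$. By (A6), every signed sum of these functions lies in $\Gamma$. Moreover, $\phi_j\ge r/4$ at $n_j(r/4)\ge(r/(4\tau))^2$ sample points. By (A3),
$$
N\rho\ge\sum_j\mathbb E\Big|\sum_i\sigma_i\phi_j(x_i)\Big|\ge\frac{(K-1)r^2}{16\sqrt2\,\tau}.
$$
Thus $K\le1+25N\rho\tau/r^2$.

For part 3, suppose $x_i\notin S_\tau$. The defining inequality fails at some radius in $(\tau,|x_i|]$. Rounding that radius down gives $r=2^m\tau$, with $0\le m\le\log_2N$, such that $i$ belongs to
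$$
V_r=\{i:|x_i|\ge r,\ n_i(r)\le K_r\},\qquad K_r=4(r/\tau)^2.
$$
It suffices to prove $|V_r|\le C\sqrt\ell\,N\rho/\tau$.

Consider the random function
$$
G(x)=\sum_{i\in V_r}\sigma_i(r-|x-x_i|)_+\quad\text{on }\{0\}\cup\{x_i:i\in V_r\}.
$$
Every summand vanishes at the origin, and at most $K_r$ summands are nonzero at each other point. Hence $G(x)-G(x')$ is a Rademacher sum with variance at most $2K_r|x-x'|^2$. Hoeffding's inequality and a union bound over pairs show that the Lipschitz constant $L_G$ of $G$ on this set satisfies $\mathbb EL_G^2\le CK_r\ell$.

Let $\Xi=\sup_{h\in\Gamma}\sum_{i\in V_r}\sigma_ih(x_i)$. Jensen's inequality and (A3) give $(\mathbb E\Xi^2)^{1/2}\le\sqrt2N\rho$. Since $G$ extends to an element of $L_G\Gamma$, the Cauchy–Schwarz inequality yields
$$
r|V_r|=\mathbb E\sum_{i\in V_r}\sigma_iG(x_i)\le\mathbb E[L_G\Xi]\le C\frac r\tau\sqrt\ell\,N\rho .\qquad∎
$$

The proof of Lemma 2.3 needs the following estimate, which is the only step of the upper bounds that uses the inner product. It combines the perceptron covering argument of Zhang (2002) with the nearest-point device used for terminal embeddings (Narayanan and Nelson, 2019).

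**Lemma B.1.** *Let $Y\subset\mathcal X$ have at most $2n$ points, and let $\delta,r\in(0,1]$. The functions $y\mapsto|x-y|-|x'-y|$ with $|x|,|x'|\le1$ and $|x-x'|\le r$ have an $18\delta r$-net on $Y$ of size at most $\exp(C\ell\delta^{-2}+C\log(1/r))$.*

*Proof.* Add the origin to $Y$, and let $E$ be the set of normalized differences of distinct points of $Y$.

Given a unit vector $v$, start from $\hat v=0$. While some $e\in E$ satisfies $\langle v-\hat v,e\rangle>\delta$, add $\delta e$ to $\hat v$. Each step reduces $|v-\hat v|^2$ by at least $\delta^2$. The procedure therefore stops at one of at most $(|E|+1)^{1/\delta^2}$ vectors, and then $|\langle v-\hat v,e\rangle|\le\delta$ for all $e\in E$.

For $|x|\le1$, write $x=y_*+\lambda u$, where $y_*$ is a nearest point of $Y$, $0\le\lambda\le1$, and $|u|=1$. The *code* of $(x,v)$ consists of $y_*$, $\hat u$, $\hat v$, the number $\lambda$ rounded to precision $\eta=\delta^2r$, and $\langle u,v\rangle$ rounded to precision $\delta$.

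For $y\in Y$, write $y=y_*+\varrho e$ with $\varrho=|y-y_*|$ and $e\in E\cup\{0\}$. Then $\lambda\le|x-y|$, $\varrho\le2|x-y|$, and
$$
\langle v,x-y\rangle=\lambda\langle v,u\rangle-\varrho\langle v,e\rangle,\qquad|x-y|^2=\lambda^2-2\lambda\varrho\langle u,e\rangle+\varrho^2 .
$$
If $(\bar x,\bar v)$ has the same code, it follows that
$$
|\langle v,x-y\rangle-\langle\bar v,\bar x-y\rangle|\le\eta+5\delta|x-y|,\qquad\big||x-y|-|\bar x-y|\big|\le\eta+8\delta|x-y|.\tag{11}
$$
For the second inequality, first replace $u$ by $\bar u$, which changes $|x-y|^2$ by at most $8\delta|x-y|^2$. Then replace $\lambda$ by $\bar\lambda$.

Pairs with $|x-x'|\le\delta r$ are approximated by the zero function. For any other pair, put $v=(x-x')/|x-x'|$. Record the codes of $(x,v)$ and $(x',v)$, together with $|x-x'|$ rounded to precision $\delta r$. We have
$$
|x-y|-|x'-y|=|x-x'|\,\frac UV,\qquad U=\langle v,x+x'-2y\rangle,\quad V=|x-y|+|x'-y| .
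$$
Here $|U|\le V$ and $\eta\le\delta V$. For two pairs with the same record, (11) gives $|U-\bar U|\le7\delta V$ and $|V-\bar V|\le10\delta V$. Hence $|U/V-\bar U/\bar V|\le17\delta$, and the two functions differ by at most $18\delta r$. Choosing one pair for each record gives a net of the stated size. ∎

*Proof of Lemma 2.3.* Rescale so that $R=1$. We first construct $\epsilon$-nets, for $\epsilon\le1$, for the functions $h_S$ on a set $Y$ of at most $2n$ points. Since $h_S-h_0\in[0,2]$, a coordinate grid suffices when $\epsilon\le1/n$. For larger $\epsilon$ we code increments across scales, following Kolmogorov and Tikhomirov (1961).

Let $L=\lceil\log_2(4/\epsilon)\rceil\le C\ell$ and $S^0=\{0\}$. For $1\le l\le L$, let $S^l$ be a maximal subset of $S$ with pairwise distances greater than $2^{-l}$. Thinness gives $|S^l|\le2\cdot4^l$. Each $x\in S^l$ has a parent $x'\in S^{l-1}$ within distance $2^{1-l}$.

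Write $\psi_x(y)=h(x)-|x-y|$. Record the sizes $|S^l|$. For each $x\in S^l$, also record the index of its parent and an approximation of $\psi_x-\psi_{x'}$ on $Y$ with error at most $\epsilon/(2L)$. By Lemma B.1 and rounding of the scalar $h(x)-h(x')$, the logarithm of the number of records is at most
$$
\sum_{l=1}^L2\cdot4^l\cdot C\ell\Big(\frac{2^{1-l}}{\epsilon/(2L)}\Big)^2\le\frac{C\ell L^3}{\epsilon^2}\le\frac{C\ell^4}{\epsilon^2}.
$$
Summing along parent links determines each $\psi_x$, $x\in S^L$, to within $\epsilon/2$. Also $0\le h_S-\max_{x\in S^L}\psi_x\le2\cdot2^{-L}\le\epsilon/2$. Thus the record determines $h_S$ on $Y$ to within $\epsilon$.

Finally, let $\beta_b(y)$ be $b+|y|$ clipped to $[0,2]$. Then
$$
h_S^{[b]}-h_{S'}^{[b]}=(h_S-h_0)\vee\beta_b-(h_{S'}-h_0)\vee\beta_b .
$$
The vector $\beta_b\in[0,2]^Y$ is coordinatewise nondecreasing in $b$. Rounding the sum of its coordinates therefore gives an $\epsilon/2$-net of size at most $1+8n/\epsilon$. Combining $\epsilon/2$-nets for $h_S$, $h_{S'}$ and $\beta_b$ proves the lemma. ∎

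*Proof of Lemma 2.4.* The class is uniformly bounded and equicontinuous on a separable space, so the supremum can be taken over a countable subclass. Call it $\xi$. Let $Q_n'$ be the empirical measure of an independent second sample, and put
$$
\xi'=\sup_q\{E_{Q_n'}[(q-s)_+]-E_{Q_n}[q]\}.
$$
For either choice of $(\mu,\mu')$, Jensen's inequality gives $\mathbb Ee^{\lambda\xi}\le\mathbb Ee^{\lambda\xi'}$ for $\lambda>0$. The law of $\xi'$ is unchanged if the $i$th points of the two samples are swapped independently with probability $1/2$. We fix the $2n$ points and average over these swaps.

Let $\epsilon_l=2^ls/4$, and let $L\ge1$ be the least integer with $2\epsilon_L\ge R$. Then $\epsilon_L<R$ and $L\le C\log(eR/s)$. Shifting the nets downward gives approximations $q_l$ such that, on the $2n$ points,
$$q-4\epsilon_l\le q_l\le q-2\epsilon_l.$$
They decrease with $l$, and $q_L\le0$. For $0\le l<L$, put
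$$
d_l=(q_l)_+-(q_{l+1})_+\in[0,6\epsilon_l],\qquad\gamma_l=2^{-l}/(3L).
$$
All $d_l$ vanish where $q_0\le0$, and $\sum_l\gamma_ld_l\le2\epsilon_0$. Consequently
$$
(q-s)_+\le\sum_ld_l,\qquad\sum_l(1+\gamma_l)d_l\le q .
$$
Thus $\xi'\le\sum_l\xi_l$, where $\xi_l$ is the maximum of $E_{Q'_n}[d_l]-(1+\gamma_l)E_{Q_n}[d_l]$ over at most $\exp(2HR^2/\epsilon_l^2)$ functions $d_l$.

Let $d,d'\in[0,B]$, $0<\gamma\le1$, and $\lambda=\gamma/(3B)$. The average of $e^{\lambda(d'-(1+\gamma)d)}$ over a swap is
$$
e^{-\lambda\gamma(d+d')/2}\cosh\big(\lambda(1+\gamma/2)(d-d')\big)\le1,
$$
because $\cosh x\le e^{x^2/2}$ and $(d-d')^2\le B(d+d')$. It follows that
$$\mathbb E\exp\big(n\gamma_l\xi_l/(18\epsilon_l)\big)\le\exp(2HR^2/\epsilon_l^2).$$
By Jensen's inequality, $\mathbb Ee^{\xi_l/\beta}\le e^H$, where
$$\beta=\frac{36R^2}{n\gamma_l\epsilon_l}=\frac{432LR^2}{ns}.$$
Convexity now gives $\mathbb Ee^{\xi/(L\beta)}\le e^H$. Markov's inequality completes the proof. ∎

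## C Proof of the Minimax Lower Bounds

We prove part 2 of Theorem 3.7. We construct one family for each term of the rate, and use the family whose term dominates. All data distributions below have a mean, so excess losses are differences of divergences.

**The term $n^{-1/k}$.** Identify $\mathbb R^k$ with a subspace of $\mathcal X$, and take the family of all maps allowed by Assumption 3.6. Let $\epsilon=n^{-1/k}$. Choose at least $cn$ points $z_j$ in the ball of radius $1/2$, with pairwise distances at least $4\epsilon$. For a sign vector $\omega$, define
$$
\Phi_\omega(z)=\tfrac12\Big(z+\sum_j\omega_j\phi_j(z)e_1\Big),\qquad\phi_j(z)=(\epsilon-|z-z_j|)_+ .
$$
By (A6), this map belongs to the family. It sends $B(z_j,\epsilon)$ into $B(z_j/2,\epsilon/2)$.

Let $\psi_j(x)$ be $\langle x-z_j/2,e_1\rangle$, clipped to have absolute value at most $(\epsilon-|x-z_j/2|)_+$. Then
$$
E_{P_\omega}[\psi_j]=m_j+\tfrac12\omega_jE_{P_Z}[\phi_j],
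$$
where $m_j$ does not depend on $\omega$ and $E_{P_Z}[\phi_j]\ge c\epsilon/n$.

Draw $\omega$ uniformly and set $Q=P_\omega$. For each $j$, with probability at least $c$, none of the $n$ latent points falls in $B(z_j,\epsilon)$. On that event $\omega_j$ is independent of the data. Every estimator $\hat P$ therefore satisfies
$$
\mathbb E\sum_j\big|E_{\hat P}[\psi_j]-E_Q[\psi_j]\big|\ge c\epsilon .
$$
Any signed sum $h$ of the $\psi_j$ is 1-Lipschitz and bounded by $\epsilon$. For the objectives in Table 1, it follows that $\Lambda_f^\mu[h]\le E_\mu[f^*(h)]\le E_\mu[h]+C\epsilon^2$. Hence the expected divergence between $\hat P$ and $Q$, in either order, is at least $c\epsilon-C\epsilon^2$. The best generator has divergence zero, so this proves the bound.

**The tail terms.** Take the two generators $\Phi_\pm(z)=\pm|z|e_1$, and identify their line with $\mathbb R$. Put $m_1=E_{P_Z}|z|$. For large $R$, let $\delta=P_Z(|z|\ge R)\asymp R^{-p}$, and let $\nu$ be $P_+$ conditioned on $x\ge R$. Define
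$$
Q_+=(1-q)\delta_0+q\nu,\qquad q\le1/(2n),
$$
and let $Q_-$ be its reflection. Under either law, all samples equal zero with probability at least $1/2$. By symmetry, every selection rule has worst-case expected excess loss at least $G/4$, where
$$G=\mathcal L(Q_+,-)-\mathcal L(Q_+,+).$$
In the nonlinear cases we use the following consequence of (A1):
$$
f(v)\le vR/2\quad\text{for }1\le v\le w(R/2).\tag{12}
$$

*WGAN.* Take $q=\delta$ and $R=Cn^{1/p}$. Then $W_1(Q_+,P_+)\le m_1-\delta R$ and $W_1(Q_+,P_-)\ge m_1$. Hence $G\ge cn^{-(p-1)/p}$.

*Reverse GAN.* Take $q=\delta/w(R/2)$ and $\eta=(1-\delta)\delta_0+\delta\nu$. Young's inequality, (12), and $f(1-u)\le uf(0)$ for $0\le u\le1$ give
$$
D_f^\Gamma(P_+\|Q_+)\le W_1(P_+,\eta)+E_{Q_+}\Big[f\Big(\frac{d\eta}{dQ_+}\Big)\Big]\le m_1-\delta R+\frac{\delta R}2+\delta f(0).
$$
Testing with $h(x)=(-x)_+$ gives $D_f^\Gamma(P_-\|Q_+)\ge m_1$. Thus $G\ge cR^{1-p}$. The condition $q\le1/(2n)$ holds with $R=Cn^{1/(p+\kappa)}$ for the $\alpha$-divergence, and with $R=2\log(2n)$ for KL. These choices give the stated rates.

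*Forward GAN.* Take $q=1/(2n)$ and suppose $\delta\le q\le\delta w(R/2)$. Let
$$D_0=\sup_a\{a-E_{P_+}[f^*(a-x)]\}.$$
Testing with $h(x)=x$ gives $D_f^\Gamma(Q_+\|P_-)\ge D_0+qR$. For $P_+$, use $h(x)\ge-x$ on $[0,R)$ and Young's inequality on $[R,\infty)$:
$$
D_f^\Gamma(Q_+\|P_+)\le\sup_a\big\{(1-q)a-E_{P_+}[f^*(a-x)1_{\{x<R\}}]\big\}+\delta f(q/\delta).
$$
The expression in braces is nonnegative at $a=0$. Since $f^*$ is bounded below and superlinear, it is negative for $|a|>A_1$, where $A_1$ does not depend on $n$ or on $R>2m_1$.

If $|a|\le A_1\le R$, then $f^*(a-x)\le0$ for $x\ge R$. The supremum is therefore at most $D_0+qA_1$. By (12),
$$
G\ge q(R/2-A_1).
$$
For the $\alpha$-divergence with $p>1+\kappa$, the conditions on $q$ hold for large $n$ with $R=cn^{1/(p-\kappa)}$. This gives $G\ge cn^{-(p-1-\kappa)/(p-\kappa)}$. For $p\le1+\kappa$, and for KL, they hold with $R=cn$, which gives $G\ge c$. ∎
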